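# Calmness of smooth constraint systems: a short proof for one polyhedron and a correction for unions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Henrion and Outrata asserts the calmness of a smooth system $g(x)\in\Lambda$, where $\Lambda$ is a finite union of convex polyhedra, under the Abadie constraint qualification and a multiplier condition at neighboring boundary points. We show that this statement is false, already for a union of two polyhedra. Under its unchanged assumptions, we give a short elementary proof of an error bound for those polyhedra which are active at a nearest feasible point. This proves the theorem whenever $\Lambda$ is convex. For general unions, it yields calmness under one additional assumption. The same authors' criteria for finitely and infinitely many inequalities, and their normal cone estimate for unions, are recovered without additional assumptions.

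**Key words.** Calmness – error bounds – Abadie constraint qualification – disjunctive constraints

## 1. Introduction

Let $g\in\mathcal C^1(\mathbb R^n,\mathbb R^m)$ and let $\Lambda=\bigcup_{j=1}^p\Lambda_j$ be a union of nonempty convex polyhedra. Perturbations of the constraint set $C:=g^{-1}(\Lambda)$ are described by the multifunction

$$M(y):=\{x\in\mathbb R^n\mid g(x)+y\in\Lambda\}. \tag{1}$$

One calls $M$ *calm* at $(0,\bar x)$, where $\bar x\in C$, if there is some $L>0$ such that $d_C(x)\le L\|y\|$ for all $y$ near $0$ and all $x\in M(y)$ near $\bar x$. The least norm of a vector $y$ with $x\in M(y)$ is $d_\Lambda(g(x))$, which tends to zero as $x\to\bar x$. Hence, calmness is equivalent to the local error bound

$$\exists L,\varepsilon>0:\quad d_C(x)\le L\,d_\Lambda(g(x))\quad\forall x\in\mathbb B(\bar x,\varepsilon). \tag{2}$$

Estimate (2) holds for affine $g$ ([8]), and also under qualification conditions of Mangasarian–Fromovitz type at $\bar x$ ([9]). Henrion and Outrata [4] proposed a criterion which requires neither. Put

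$$A:=\nabla g(\bar x),\qquad \Gamma:=(\operatorname{bd}C)\setminus\{\bar x\}.$$

Let $\mathcal N$ consist of all cones $N$ for which there are an index $j$ and a sequence $z_l\to\bar x$ in $\Gamma$ with $g(z_l)\in\Lambda_j$ and $N=N_{\Lambda_j}(g(z_l))$ for all $l$. Their central result, [4, Theorem 2], states that $M$ is calm at $(0,\bar x)$ provided that

- **(A1)** $T_C(\bar x)=\{h\in\mathbb R^n\mid Ah\in T_\Lambda(g(\bar x))\}$ (the Abadie constraint qualification);
- **(A2)** $N\cap\ker A^T=\{0\}$ for all $N\in\mathcal N$.

The proof in [4] passes to a single nonsmooth inequality and verifies a separate criterion for such inequalities. It uses directional derivatives of distance functions, a chain rule for normal cones and a boundedness argument for multipliers. Later work characterizes calmness and error bounds by normal cones and coderivatives or subdifferentials. Closest to our setting are Zheng and Ng [13] on subsmooth multifunctions and Wei, Théra and Yao [11] on convex-composite inequalities. For criteria based on infeasible points, see [5].

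Our purpose is to simplify this proof. However, **the theorem cannot be proved as stated, because it is false for $p=2$** (Example 1). We establish the following instead.

1. For every $p$, (A1) and (A2) imply $d_C(x)\le L\,d_{\Lambda_j}(g(x))$ near $\bar x$ whenever $\Lambda_j$ is active at a point of $C$ nearest to $x$ (Theorem 1). This gives the full assertion of [4, Theorem 2] for $p=1$ and, more generally, for convex $\Lambda$ (Corollary 1).
2. For arbitrary unions, calmness follows if (A1) and (A2) are also imposed on certain individual polyhedra (Theorem 2). Neither half of this extra assumption can be omitted.

The proof of Theorem 1 uses only Fermat's rule, compactness and elementary facts about convex sets. The idea of projecting onto $C$, and of distinguishing whether or not the projection equals $\bar x$, is taken from [4]; see also [10]. The simplification comes from using a Fritz John multiplier of *unit length* for the projection problem. It exists without any qualification condition, needs no bound, and estimates $d_{\Lambda_j}(g(x))$ from below directly. Thus all the steps of [4] listed above disappear.

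Section 2 fixes the notation. Section 3 contains the proof, the counterexamples, the corrected theorem and the case of infinitely many inequalities. Section 4 shows that the normal cone estimate derived in [4] from the faulty theorem is nevertheless true.

## 2. Notation

Norms in finite dimensions are Euclidean. We write $\mathbb S$ for the unit sphere, $\mathbb B(x,r)$ for a closed ball and $K^0$ for the negative polar of a cone $K$. For a closed set $D$, the symbols $d_D$, $P_D(x)$ and $T_D(a)$ denote the distance function, the set of points of $D$ nearest to $x$, and the contingent cone. The Fréchet normal cone is $\hat N_D(a)=T_D(a)^0$. The limiting normal cone $N_D(a)$ consists of all limits of vectors $v_l\in\hat N_D(a_l)$ with $a_l\to a$ in $D$. For convex $D$, both are the normal cone of convex analysis, and $N_D(a)^0=T_D(a)$.

Two simple inequalities will be used. Expanding $\|x-u\|^2\ge\|x-z\|^2$ for $u\in D$ near $z$ gives

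$$\langle x-z,k\rangle\le0\quad\forall z\in P_D(x)\ \ \forall k\in T_D(z). \tag{3}$$

If $D$ is convex and $a\in D$, then

$$\langle\xi,y-a\rangle\le d_D(y)\quad\forall y\ \ \forall\xi\in N_D(a)\cap\mathbb S, \tag{4}$$

because $\langle\xi,y-a\rangle\le\langle\xi,y-a'\rangle\le\|y-a'\|$ for all $a'\in D$. For convex $D$ we also recall that $P_D$ is single-valued and continuous, that $y-P_D(y)\in N_D(P_D(y))$, and that $\nabla d_D^2(y)=2(y-P_D(y))$.

Finally, we put $C_j:=g^{-1}(\Lambda_j)$ and call $\Lambda_j$ *active* at $z$ if $z\in C_j$.

## 3. Criteria for calmness

### 3.1. Calmness of constraints modeled by one polyhedron

We begin with a form of John's multiplier rule [6] for nearest points. It is proved by the classical penalty method (cf. McShane [7]).

**Lemma 1.** *Let $D\subseteq\mathbb R^m$ be closed and convex, and let $z$ be a point of $g^{-1}(D)$ nearest to some $x\ne z$. Then there is some $\xi\in N_D(g(z))\cap\mathbb S$ with*

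$$\nabla g(z)^T\xi=\|\nabla g(z)^T\xi\|\,\frac{x-z}{\|x-z\|}.$$

*Proof.* Put $w:=(x+z)/2$ and $r:=\|z-w\|$. All points of $\mathbb B(w,r)\setminus\{z\}$ are closer to $x$ than $z$ is, so $\mathbb B(w,r)\cap g^{-1}(D)=\{z\}$. For $k\in\mathbb N$, let $u_k$ minimize the coercive function

$$u\mapsto\|u-w\|^2+k\,d_D^2(g(u)).$$

Comparison with $u=z$ gives $u_k\in\mathbb B(w,r)$ and $d_D^2(g(u_k))\le r^2/k$. Hence $u_k\to z$. With $\eta_k:=g(u_k)-P_D(g(u_k))$, Fermat's rule reads

$$k\,\nabla g(u_k)^T\eta_k=w-u_k.$$

For large $k$, the right-hand side is nonzero. Then $\xi_k:=\eta_k/\|\eta_k\|$ is a unit normal to $D$ at $P_D(g(u_k))$, and $\nabla g(u_k)^T\xi_k$ is a positive multiple of $w-u_k$. Since $P_D(g(u_k))\to g(z)$ and $w-u_k\to(x-z)/2$, any cluster point of $\{\xi_k\}$ has the required properties. □

The next theorem has exactly the assumptions of [4, Theorem 2], with $p$ arbitrary.

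**Theorem 1.** *Under (A1) and (A2), there exist $L,\varepsilon>0$ such that*

$$d_C(x)\le L\,d_{\Lambda_j}(g(x)) \tag{5}$$

*for all $x\in\mathbb B(\bar x,\varepsilon)$ and all $j$ with $P_C(x)\cap C_j\neq\emptyset$. In particular, if $p=1$, then $M$ is calm at $(0,\bar x)$.*

*Proof.* Otherwise, there are an index $j$ and sequences $x_l\to\bar x$ and $z_l\in P_C(x_l)\cap C_j$ with

$$t_l:=\|x_l-z_l\|>l\,d_{\Lambda_j}(g(x_l)).$$

Since $0<t_l\le\|x_l-\bar x\|$, we have $z_l\in\operatorname{bd}C$ and $z_l\to\bar x$. We pass to subsequences without relabeling, and so may assume that $h_l:=(x_l-z_l)/t_l\to h\in\mathbb S$. As $g$ is continuously differentiable, $(g(x_l)-g(z_l))/t_l\to Ah$. Applying (4) with $a=g(z_l)$, $y=g(x_l)$ and dividing by $t_l$, we obtain

$$\xi_l\in N_{\Lambda_j}(g(z_l))\cap\mathbb S,\quad\xi_l\to\xi\quad\Longrightarrow\quad\langle\xi,Ah\rangle\le0. \tag{6}$$

It suffices to consider two cases.

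*Case 1: $z_l=\bar x$ for all $l$.* Taking constant sequences in (6) gives

$$Ah\in N_{\Lambda_j}(g(\bar x))^0=T_{\Lambda_j}(g(\bar x))\subseteq T_\Lambda(g(\bar x)).$$

By (A1), $h\in T_C(\bar x)$. Now (3) yields $\langle h_l,h\rangle\le0$, which contradicts $h_l\to h\in\mathbb S$.

*Case 2: $z_l\in\Gamma$ for all $l$.* Since $z_l\in C_j\subseteq C$, we have $z_l\in P_{C_j}(x_l)$. Lemma 1 provides $\xi_l\in N_{\Lambda_j}(g(z_l))\cap\mathbb S$ with $\nabla g(z_l)^T\xi_l=\|\nabla g(z_l)^T\xi_l\|\,h_l$. We may assume that $\xi_l\to\xi\in\mathbb S$. Then $A^T\xi=\|A^T\xi\|\,h$, and (6) gives

$$\|A^T\xi\|=\langle\xi,Ah\rangle\le0.$$

A polyhedron has only finitely many normal cones, so $N_{\Lambda_j}(g(z_l))$ equals a fixed cone $N\in\mathcal N$ along a subsequence. Thus $0\ne\xi\in N\cap\ker A^T$, which contradicts (A2).

For $p=1$, the condition on $j$ is automatic, and (5) is (2). □

*Remark 1.* Polyhedrality and (A2) were used only at the end of Case 2, where they gave the following property:

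- **(A2′)** If $z_l\to\bar x$ in $\Gamma\cap C_j$, $\xi_l\in N_{\Lambda_j}(g(z_l))\cap\mathbb S$ and $\xi_l\to\xi$, then $A^T\xi\ne0$.

Hence Theorem 1 holds for arbitrary nonempty closed convex sets $\Lambda_j$ if (A2) is replaced by (A2′).

**Corollary 1.** *If the union $\Lambda$ is convex, then (A1) and (A2) imply that $M$ is calm at $(0,\bar x)$.*

*Proof.* We have $N_\Lambda(y)\subseteq N_{\Lambda_j}(y)$ for $y\in\Lambda_j$. Therefore (A2′) holds for $\Lambda$ regarded as a single convex set, and Remark 1 applies with $p=1$. □

For finitely many inequalities we recover [4, Theorem 3].

**Corollary 2.** *Let $\Lambda=\mathbb R^m_-$ and let (A1) hold. Assume that $0\notin\operatorname{conv}\{\nabla g_i(\bar x)\mid i\in I\}$ for every set $I$ which equals $\{i\mid g_i(z_l)=0\}$ along some sequence $z_l\to\bar x$ in $\Gamma$. Then $M$ is calm at $(0,\bar x)$.*

*Proof.* Take $p=1$. The members of $\mathcal N$ are the cones $\{\xi\in\mathbb R^m_+\mid\xi_i=0\ \forall i\notin I\}$ associated with these sets $I$. So the assumption is (A2), and Theorem 1 applies. □

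### 3.2. Calmness of constraints modeled by several polyhedra

To pass from (5) to (2), one needs (5) for the polyhedron closest to $g(x)$. This polyhedron need not be active at any point of $P_C(x)$, and calmness can then fail.

*Example 1 (counterexample to [4, Theorem 2]).* At $\bar x=0\in\mathbb R^2$, consider the complementarity system

$$0\le x_2\ \perp\ x_1^2-x_2\ge0,\qquad 2x_2^2\le x_1^4.$$

It has the form $g(x)\in\Lambda_1\cup\Lambda_2$ with

$$g(x)=(x_2,\ x_1^2-x_2,\ 2x_2^2-x_1^4),$$

$$\Lambda_1=\{0\}\times\mathbb R_+\times\mathbb R_-,\qquad\Lambda_2=\mathbb R_+\times\{0\}\times\mathbb R_-.$$

Clearly, $C_1=\mathbb R\times\{0\}$. A point of $C_2$ satisfies $x_2=x_1^2$ and hence $x_1^4\le0$. Thus $C_2=\{0\}$ and $C=\mathbb R\times\{0\}$.

We have $Ah=(h_2,-h_2,0)$ and $T_\Lambda(0)=\Lambda$. So $Ah\in T_\Lambda(0)$ if and only if $h_2=0$, which proves (A1).

The set $\Gamma$ consists of the points $(s,0)$ with $s\ne0$, and

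$$g(s,0)=(0,s^2,-s^4)\in\Lambda_1\setminus\Lambda_2.$$

Therefore, the only member of $\mathcal N$ is $\mathbb R\times\{0\}\times\{0\}$. Since $A^T(a,0,0)=(0,a)$, (A2) holds too.

On the other hand, $g(s,s^2)=(s^2,0,s^4)$, so that

$$(s,s^2)\in M(0,0,-s^4),\qquad d_C(s,s^2)=s^2.$$

Calmness would require $s^2\le Ls^4$ for all small $s$. Hence $M$ is not calm at $(0,0)$.

*Remark 2.* The error in [4] lies in the last use of identity (16) of that paper. For $z\in C$, the identity says that

$$d_\Lambda(g(z+u))=\min\{d_{\Lambda_j}(g(z+u))\mid j:\ z\in C_j\}.$$

It is valid for $u$ in a neighborhood of zero which depends on $z$, but it is applied along a sequence in which both $z$ and $u$ vary. In Example 1, with $z=(s,0)$ and $u=(0,s^2)$, the left-hand side is at most $s^4$ and the right-hand side is at least $s^2$. The criterion for a single nonsmooth inequality, [4, Theorem 1], is not affected.

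To repair the statement, we single out those polyhedra which are active at $\bar x$ but inactive at boundary points arbitrarily close to $\bar x$:

$$J:=\{j\mid \bar x\in C_j\ \text{ and }\ \bar x\in\operatorname{cl}(\Gamma\setminus C_j)\}.$$

**Theorem 2.** *The multifunction $M$ in (1) is calm at $(0,\bar x)$ under (A1), (A2) and the following assumption:*

- **(A3)** *For each $j\in J$, the system $g(x)\in\Lambda_j$ satisfies (A1) and (A2), with $\Lambda_j$ and $C_j$ in place of $\Lambda$ and $C$.*

*Proof.* Since $d_\Lambda=\min_jd_{\Lambda_j}$, it suffices to prove, for each $j$, an estimate (5) valid for all $x\notin C$ near $\bar x$.

If $\bar x\notin C_j$, then $d_{\Lambda_j}(g(x))$ stays away from zero as $x\to\bar x$, whereas $d_C(x)\to0$.

If $\bar x\in C_j$ and $j\notin J$, then all boundary points of $C$ near $\bar x$ belong to $C_j$. Hence $P_C(x)\subseteq C_j$ for $x\notin C$ near $\bar x$, and Theorem 1 applies.

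If $j\in J$, then Theorem 1 for the single polyhedron $\Lambda_j$ gives $d_C(x)\le d_{C_j}(x)\le L\,d_{\Lambda_j}(g(x))$ near $\bar x$. □

Treating a union piece by piece is a standard device; see [8] and [12, Theorem 4.1]. Assumption (A3) is void if $p=1$ or if $\bar x$ is an isolated point of $\operatorname{bd}C$.

In Example 1, $J=\{2\}$, and the system $g(x)\in\Lambda_2$ satisfies (A2) vacuously because $C_2=\{0\}$. So (A1) cannot be deleted from (A3). The next example shows that (A2) cannot be deleted either.

*Example 2.* Let $\bar x=0\in\mathbb R^2$ and

$$g(x)=(x_2,\ x_2-x_1^2,\ (x_2+x_1^2)^3),\qquad\Lambda_1=\mathbb R_-\times\mathbb R^2,\qquad\Lambda_2=\mathbb R\times\mathbb R^2_-.$$

Then $C=C_1=\{x\mid x_2\le0\}$ and $C_2=\{x\mid x_2\le-x_1^2\}$. Since $Ah=(h_2,h_2,0)$, condition (A1) holds for each of $\Lambda$, $\Lambda_1$ and $\Lambda_2$, both sides being $\{h\mid h_2\le0\}$.

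For $s\ne0$ we have $g(s,0)=(0,-s^2,s^6)\notin\Lambda_2$. So the only member of $\mathcal N$ is $\mathbb R_+\times\{0\}\times\{0\}$, and (A2) holds for $\Lambda$. Yet $(s,s^2)\in M(0,0,-8s^6)$ and $d_C(s,s^2)=s^2$. Thus $M$ is not calm at $(0,0)$.

*Remark 3.* The calmness claims in Examples 2–4 of [4] remain correct, because (A3) holds there. In the first of them, $\bar x$ is isolated in $\operatorname{bd}C$. In the second, the sets $C_j$ are $\{x_1\le0\}$ and $\{x_1\ge0,\ |x_2|\le x_1^2\}$, with linearized cones $\mathbb R_-\times\mathbb R$ and $\mathbb R_+\times\{0\}$. In the third, they are $\{x_1\le0,\ x_2=x_1^2\}$ and $\mathbb R_-\times\{0\}$, both with linearized cone $\mathbb R_-\times\{0\}$. So all four pieces satisfy (A1). They also satisfy (A2), since at each nonzero boundary point exactly one constraint of the piece is active, and its gradient at the origin is nonzero.

### 3.3. Calmness of semi-infinite inequality systems

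The same argument gives a short proof of [4, Theorem 4]. In this subsection, $T\subseteq\mathbb R^m$ is nonempty and compact, and $g:\mathbb R^n\times T\to\mathbb R$ and $\nabla_xg$ are continuous. For $y$ in the space $\mathcal C(T)$ with the maximum norm, put

$$M(y):=\{x\in\mathbb R^n\mid g(x,\tau)+y(\tau)\le0\ \ \forall\tau\in T\}. \tag{7}$$

Let $G(x):=\max_{\tau\in T}g(x,\tau)$, and let $I(x)$ be the set of maximizers. As before, $C:=M(0)$ and $\Gamma:=(\operatorname{bd}C)\setminus\{\bar x\}$. Denote by $\mathcal J$ the family of all compact sets $S\subseteq T$ which are Hausdorff limits of $I(z_l)$ for some sequence $z_l\to\bar x$ in $\Gamma$.

We use two classical facts. The nonempty compact subsets of $T$ form a compact space in the Hausdorff metric. Moreover, by Danskin's formula [1], $G'(z;w)=\max_{\tau\in I(z)}\langle\nabla_xg(z,\tau),w\rangle$.

**Theorem 3.** *Let $G(\bar x)=0$. Then $M$ in (7) is calm at $(0,\bar x)$ provided that*

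1. *$T_C(\bar x)=\{h\mid\langle\nabla_xg(\bar x,\tau),h\rangle\le0\ \ \forall\tau\in I(\bar x)\}$;*
2. *$0\notin\operatorname{conv}\{\nabla_xg(\bar x,\tau)\mid\tau\in S\}$ for all $S\in\mathcal J$.*

*Proof.* Note that $x\in M(y)$ implies $G(x)\le\|y\|$. So, if calmness fails, there are $x_l\to\bar x$ with $t_l:=d_C(x_l)>l\max\{G(x_l),0\}$. Choose $z_l\in P_C(x_l)$. Then $z_l\to\bar x$, $z_l\in\operatorname{bd}C$ and $G(z_l)=0$. We may assume that $h_l:=(x_l-z_l)/t_l\to h\in\mathbb S$. For $\tau_l\in I(z_l)$ we have $g(x_l,\tau_l)-g(z_l,\tau_l)<t_l/l$, so the mean value theorem gives

$$\tau_l\in I(z_l),\quad\tau_l\to\tau\quad\Longrightarrow\quad\langle\nabla_xg(\bar x,\tau),h\rangle\le0. \tag{8}$$

If $z_l=\bar x$ along a subsequence, then (8) and assumption 1 give $h\in T_C(\bar x)$. This contradicts (3), as in Case 1 above.

Otherwise, we may assume that $z_l\in\Gamma$ and $I(z_l)\to S\in\mathcal J$. Then the inequality in (8) holds for every $\tau\in S$. By assumption 2 and separation, there is some $v\in\mathbb S$ with $\langle\nabla_xg(\bar x,\tau),v\rangle<0$ for all $\tau\in S$. Hence $w:=h+v/2$ satisfies

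$$\langle h,w\rangle\ge1/2,\qquad\max_{\tau\in S}\langle\nabla_xg(\bar x,\tau),w\rangle<0.$$

By continuity and Danskin's formula, $\langle h_l,w\rangle>0$ and $G'(z_l;w)<0$ for large $l$. The second inequality implies $w\in T_C(z_l)$, so the first contradicts (3). □

In [4], $\nabla_xg$ is also assumed to be locally Lipschitz. We claim no priority for dispensing with this assumption: the semi-infinite results of [4] have already been improved by Zheng and Yang [14].

## 4. Application to nonsmooth calculus

We return to the setting of (1). In [4, Theorem 5], the inclusion

$$N_C(z)\subseteq\nabla g(z)^TN_\Lambda(g(z)) \tag{9}$$

at $z=\bar x$ is deduced from (A1) and (A2) by way of calmness. Example 1 invalidates that deduction, so we give another one. It is independent of Theorems 1 and 2 and uses two known sufficient conditions for (9) at a point $z\in C$:

- (a) $N_\Lambda(g(z))\cap\ker\nabla g(z)^T=\{0\}$ ([9, Theorem 6.14]);
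- (b) $g$ is affine and $\Lambda$ is a finite union of convex polyhedra ([8] together with [3, Theorem 4.1]).

The linearization in the first half of the proof is known from the theory of disjunctive programs (cf. [2]).

**Theorem 4.** *For arbitrary $p$, (A1) and (A2) imply that $N_C(\bar x)\subseteq A^TN_\Lambda(g(\bar x))$.*

*Proof.* Let $0\neq v\in N_C(\bar x)$. Choose $z_l\to\bar x$ in $C$ and $0\ne v_l\in\hat N_C(z_l)$ with $v_l\to v$. Then $z_l\in\operatorname{bd}C$.

Suppose first that $z_l=\bar x$ along a subsequence, so that $v\in T_C(\bar x)^0$. The cone $K:=T_\Lambda(g(\bar x))$ is a finite union of polyhedra and coincides with $\Lambda-g(\bar x)$ near the origin. By (A1), and by (b) applied to the system $Ah\in K$,

$$v\in(A^{-1}(K))^0=\hat N_{A^{-1}(K)}(0)\subseteq A^TN_K(0)=A^TN_\Lambda(g(\bar x)).$$

Otherwise, we may assume that $z_l\in\Gamma$. A Fréchet normal to $\Lambda$ is normal to every $\Lambda_j$ containing its base point. Passing to limits, we get $N_\Lambda(y)\subseteq\bigcup_{j:\,y\in\Lambda_j}N_{\Lambda_j}(y)$. Therefore, (A2′) and the compactness of $\mathbb S$ provide some $\rho>0$ such that, for all large $l$,

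$$\|\nabla g(z_l)^T\xi\|\ge\rho\|\xi\|\quad\forall\xi\in N_\Lambda(g(z_l)).$$

By (a), $v_l=\nabla g(z_l)^T\xi_l$ for some $\xi_l\in N_\Lambda(g(z_l))$, and $\|\xi_l\|\le\|v_l\|/\rho$. Since the graph of $N_\Lambda$ is closed, any cluster point $\xi$ of $\{\xi_l\}$ belongs to $N_\Lambda(g(\bar x))$ and satisfies $v=A^T\xi$. □

Consequently, the optimality conditions obtained from (9) in [4, Section 4.1] remain valid under (A1) and (A2) alone.
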